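# Kernel Minimum Error Entropy Regression without Spurious Local Minima at a Fixed Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum error entropy (MEE) risk is non-convex, and convergence theorems for kernel gradient descent let the bandwidth diverge so that the risk becomes nearly quadratic. We study its landscape at an arbitrary fixed bandwidth. For Gaussian inputs, spline type kernels in any dimension, and independent noise with an arbitrary law, we prove that the regularized empirical risk has, with high probability, only one local minimizer below the plateau formed by diffuse errors. All other stationary points there are strict saddles. The minimizer attains the minimax rate, is found by randomly initialized gradient descent, and leads to a rate optimal distributed algorithm. The main tool is a second variation inequality that turns the concavity of entropy into a bound on the norm of every local minimizer.

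**Keywords.** Minimum error entropy, non-convex landscape, invexity, gradient descent algorithm, kernel method, distributed learning

## 1 Introduction

The MEE principle fits a regression function by minimizing an entropy of a Parzen estimate of the error density [6]. It is meant for noise that is heavy tailed, skewed or multimodal. The price is a non-convex risk. Multimodal noise is the hardest case: a function that shifts part of the data by the distance between two modes still produces concentrated errors, and so creates a second well in the risk.

The learning theory of MEE has avoided this difficulty in two ways. One is to study a global minimizer without asking how it is found, as in [7] and, for a known noise density, in [12]. The other is to take a large bandwidth. This is done for linear models in [9], for kernel methods in [8, 11], and for distributed kernel gradient descent by Hu, Wu and Zhou [10]; see [18] for recent work on related robust losses. In the kernel setting the bandwidth grows polynomially with the sample size, and MEE is analyzed as a perturbation of least squares. Hu, Wu and Zhou [10, Section 7] point out that a moderate bandwidth may suffice in practice. They ask whether the invexity of the Gaussian MEE loss [22] can be used in the error analysis, and note that invexity may fail for other density estimators.

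Landscape theory for non-convex M-estimation does not settle the matter. The results of [15] concern stationary points in a region of local convexity. The global result for robust regression in [17] is finite dimensional and assumes that the expected score always points toward the truth. That condition fails for well separated noise modes.

We make three contributions. (i) For Gaussian inputs and spline type kernels, we prove that regularized MEE has a single local minimizer in every nontrivial sublevel set. The bandwidth, the smooth window and the noise law are arbitrary, and a family of entropies is covered. To our knowledge no global landscape theorem was available for nonparametric MEE. (ii) We deduce global convergence of gradient descent and minimax rates, on one machine and on many, with no bandwidth bias and no moment condition. (iii) We clarify the role of invexity. With a Gaussian window the population risk is invex for every noise law, yet gradient descent may stay away from the target forever. What is missing is a bound on the norm, and we obtain one from the second variation.

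Section 2 states the assumptions and results. Section 3 proves the second variation inequality, Section 4 collects lemmas, and Section 5 contains the main proofs. Section 6 gives an example and Section 7 discusses the limitations. Recurring notation is listed in Table 1.

Table 1: Notation

| Notation | Meaning |
|---|---|
| $\kappa$, $\beta$ | Parzen window; convex function defining the entropy |
| $P$, $P_N$ | law of $(X,\epsilon)$; its empirical measure |
| $V$, $V_D$ | population and empirical information potentials |
| $[u]$, $\lVert u\rVert_K$, $\lVert u\rVert_\rho$ | penalty seminorm; Hilbert norm; standard deviation of $u(X)$ |
| $J_{D,\lambda}$ | regularized risk $-V_D(f)+\lambda[f]^2$ |
| $g$ | the error $f-f^*$ |
| $L$ | the operator $\Delta-x\cdot\nabla$ |
| $\langle x\rangle$ | $1+\lvert x\rvert$ |

## 2 Main results

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be an independent sample from
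$$Y=f^*(X)+\epsilon .$$
The law $\rho$ of $X$ is a nondegenerate Gaussian on $\mathbb R^d$, and $\epsilon$ is independent of $X$. Nothing else is assumed about $\epsilon$. It may have atoms, many modes, and no moments.

Let $\kappa$ be a probability density in the Schwartz class. The bandwidth is part of $\kappa$ and stays fixed. Let $\beta\in C^3[0,\infty)$ satisfy $\beta(0)=\beta'(0)=0$ and $\beta''>0$ on $(0,\infty)$. MEE maximizes the information potential
$$V_D(f)=\int_{\mathbb R}\beta\Big(\frac1N\sum_{i=1}^N\kappa(t-y_i+f(x_i))\Big)dt .$$
For $\beta(z)=z^2$ this is the pairwise criterion $N^{-2}\sum_{i,j}G(e_i-e_j)$, where $e_i=y_i-f(x_i)$ and $G$ is the autocorrelation of $\kappa$. The choice $\beta(z)=z^a$ with $a\ge3$ gives the Rényi entropy of order $a$. The choice $\beta(z)=(z+z_0)\log(1+z/z_0)-z$ with $z_0>0$ gives a regularized Shannon entropy. Replacing the average by an expectation defines $V(f)>0$. By Jensen's inequality, $f^*$ maximizes $V$.

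Entropy ignores additive constants. We therefore identify functions that differ by a constant, and use representatives with $\mathbb Eu(X)=0$. The pairwise norm used in [10] is $\sqrt2\,\|u\|_\rho$.

Fix an integer $\alpha>d/2+2$. Let $\mathcal P$ be the space of polynomials of degree less than $\alpha$, and $\Pi$ the $L^2_\rho$ projection onto $\mathcal P$. The hypothesis space $\mathcal H\supset\mathcal P$ carries a semi-inner product $[\cdot,\cdot]$ whose seminorm $[\cdot]$ vanishes on $\mathcal P$. We require two properties.

**(H1)** $\mathcal H$ is complete for $\|u\|_K^2=[u]^2+\|\Pi u\|_\rho^2$, it is dense in $L^2_\rho$ modulo constants, and $\int|\nabla^\alpha u|^2dx\le C_0[u]^2$.

**(H2)** For some $\theta>0$, all $0<c\le1$ and all $\tau\in\mathbb R^d$, the map $u\mapsto u(c\,\cdot+\tau)$ preserves $\mathcal H$ and $[u(c\,\cdot+\tau)]\le c^\theta[u]$.

Both hold, with $\theta=\alpha-d/2$, for
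$$[u]^2=\sum_{j\ge\alpha}c_j\int_{\mathbb R^d}|\nabla^ju|^2dx,$$
whenever $c_j\ge0$, $c_\alpha>0$ and $\sum_jc_jz^j$ is entire. A single term gives the polyharmonic splines [5]. Taking $c_j=\sigma^{2j}/(2^jj!)$ gives the norm of the Gaussian kernel with its first $\alpha$ terms deleted. By Lemma 3.1 below, $\mathcal H$ has a reproducing kernel $K$.

We impose a capacity condition and a source condition. For some $0<s<1$ and $p\ge4\alpha$, the covering numbers $\mathcal M(\delta)$ of the unit ball of $\mathcal H$ in the norm $\sup_x\langle x\rangle^{-p}|u(x)|$ satisfy
$$\log\mathcal M(\delta)\le C_0\delta^{-2s},\qquad \delta>0. \tag{1}$$
This always holds with $s=d/(2\alpha)$. For some $\psi\in L^2_\rho$ with $\mathbb E\psi=0$ and $\|\psi\|_\rho\le M$,
$$[f^*,u]=\mathbb E[\psi(X)u(X)],\qquad u\in\mathcal H. \tag{2}$$
Up to a polynomial, this is the source condition of [10] with $r=1$.

**Definition 2.1.** *The regularized MEE risk is $J_{D,\lambda}(f)=-V_D(f)+\lambda[f]^2$. A point is second order stationary if the gradient of $J_{D,\lambda}$ vanishes there and the Hessian is positive semidefinite. Any other stationary point is a strict saddle. The kernel gradient descent algorithm is*
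$$f_{t+1}=f_t+\eta\nabla V_D(f_t)-2\eta\lambda(f_t-\Pi f_t),\qquad 0<\eta<1/\sup_f\|D^2J_{D,\lambda}(f)\| . \tag{3}$$

Every local minimizer is second order stationary. For $\lambda=0$, $\beta(z)=z^2$ and a Gaussian window, (3) is the algorithm of [10] with constant step size.

**Theorem 2.2.** *Assume (H1), (H2), (1) and (2), and fix $0<v<V(f^*)$. There are constants $\lambda_0>0$, $C_1\ge1$ and $C^*$ with the following property. If*
$$(C_1/N)^{\frac1{2+s}}\le\lambda\le\lambda_0, \tag{4}$$
*then on an event $\Omega$ of probability at least $1-C^*N^{-2}$, the set $\{f\in\mathcal H:J_{D,\lambda}(f)\le-v\}$ contains exactly one second order stationary point $f_{D,\lambda}$. It is the global minimizer, and*
$$\mathbb E\big[\mathbf 1_\Omega\|f_{D,\lambda}-f^*\|_\rho^2\big]\le C^*\lambda^2 .$$
*The constants depend only on $\rho$, $\mathcal H$, $s$, $\kappa$, $\beta$, $M$, $v$ and the law of $\epsilon$.*

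The level $v$ can be as small as we please. For each fixed $f$ we have $J_{D,\lambda}(f)\to-V(f)<0$ as $N\to\infty$ and $\lambda\to0$. Thus the theorem covers a descent method started at zero, or at any other fixed function, however far from $f^*$.

For splines, the smallest $\lambda$ in (4) gives the error $N^{-2\alpha/(4\alpha+d)}$. Condition (2) holds uniformly on bounded sets of $H^{2\alpha}$ functions supported in a fixed ball. Hence this rate cannot be improved, already for Gaussian noise [21].

**Corollary 2.3.** *Suppose also that $V_D$ is real analytic, as it is for a Gaussian window and $\beta(z)=z^2$. On $\Omega$, for Lebesgue almost every $f_1\in\mathcal P+\mathrm{span}\{K_{x_i}\}$ with $J_{D,\lambda}(f_1)\le-v$, the iterates (3) converge to $f_{D,\lambda}$.*

For distributed learning, split $D$ into $k$ subsets $D_l$ of size $m=N/k$. Put
$$\lambda'=(C_1/m)^{\frac1{2+s}},\qquad\lambda=N^{-\frac1{2+s}} .$$
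Machine $l$ first finds any second order stationary point of $J_{D_l,\lambda'}$ with value at most $-v$. From that point it runs (3) on $D_l$ with parameter $\lambda$.

**Theorem 2.4.** *Under the assumptions of Theorem 2.2, let $k\le N^\gamma$ with $\gamma<\frac1{4+2s}$. For large $N$, on an event $\Omega'$ of probability at least $1-C/N$, the iterates on each machine converge to a limit $f_l$, and*
$$\mathbb E\Big[\mathbf 1_{\Omega'}\Big\|\frac1k\sum_{l=1}^kf_l-f^*\Big\|_\rho^2\Big]\le CN^{-\frac2{2+s}} .$$

For $r=1$, Theorem 2.2 of [10] has the same rate and the same threshold exponent for $k$. It needs bounded outputs and a polynomially growing bandwidth, and we remove both requirements. On the other hand, [10] allows general kernels, general inputs on a compact set, and noise that depends on the input. Neither theorem contains the other.

Our results apply to non-Gaussian inputs whenever $T(X)$ is Gaussian for a known injective map $T$. One uses the kernel $K(T(x),T(x'))$ and imposes (2) on $f^*\circ T^{-1}$. The uniform law on a cube is an example.

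## 3 A second variation inequality for error entropy

Our assumptions are preserved by invertible affine changes of the input, so from now on $\rho=N(0,I)$. The letters $c,C$ denote positive constants depending only on the quantities listed in Theorem 2.2.

We first explain the idea. Let $Z\sim N(0,I)$, $0<c<1$, and $\Theta(x)=cx+\sqrt{1-c^2}Z$. Averaged over $Z$, the law of $g(\Theta(X))$ is that of $g(X)$. Since $\beta$ is convex, replacing $g$ by $g\circ\Theta$ cannot decrease the expected information potential. By (H2) it decreases $[g]$. So a local minimizer should not have a large $[g]$.

We now prove an infinitesimal, empirical version of this statement. Several ingredients are borrowed from the calculus of variations: dilations from Derrick [4] and Pohozaev [20], derivatives of a solution as test directions from Casten and Holland [3] and Matano [16], and sums of second variations from Lawson and Simons [13].

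The following lemma is proved in the appendix.

**Lemma 3.1.** *Let $u\in\mathcal H$.*

*(a) There is $q\in\mathcal P$ with $|u(x)-q(x)|\le C[u]\langle x\rangle^{2\alpha}$.*

*(b) We have $u\in C^2$ and $|\nabla^ju(x)|\le C\|u\|_K\langle x\rangle^{2\alpha}$ for $j\le2$.*

*(c) For $j\in\{0,2\}$, the unit ball of $\mathcal H$ is covered by $\exp(C\delta^{-d/(\alpha-j)})$ balls of radius $\delta$ in the norm $\sup_x\langle x\rangle^{-4\alpha}\max_{i\le j}|\nabla^iu(x)|$.*

*(d) $\|Lu\|_\rho\le C\|u\|_\rho^{1/3}\|u\|_K^{2/3}$.*

For $f=f^*+g$, put $k_t(x,\epsilon)=\kappa(t-\epsilon+g(x))$, and define $k_t',k_t''$ in the same way from $\kappa',\kappa''$. For $Q\in\{P,P_N\}$ let $p_Q(t)=Qk_t$ and $V_Q=\int\beta(p_Q)\,dt$, so that $V_P=V$ and $V_{P_N}=V_D$. Then
$$DV_Q(f)[\varphi]=\int\beta'(p_Q)\,Q(\varphi k_t')\,dt, \tag{5}$$
$$D^2V_Q(f)[\varphi,\varphi]=\int\beta'(p_Q)\,Q(\varphi^2k_t'')\,dt+\int\beta''(p_Q)\,\big(Q(\varphi k_t')\big)^2dt . \tag{6}$$
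These formulas make sense for every $\varphi\in L^2_Q$, and are unchanged when a constant is added to $\varphi$. Since $p_Q$ is a probability density bounded by $\|\kappa\|_\infty$,
$$0\le\beta'(p_Q)\le Cp_Q\le C,\qquad\int\beta'(p_Q)\,dt\le C. \tag{7}$$

**Lemma 3.2.** *Let $g\in\mathcal H$. Suppose that $[g,u]=\int u\,d\nu$ for all $u\in\mathcal H$, where $\nu$ is a signed measure of total mass zero and $|\nu|$ has finite moments of all orders. Then $\partial_jg\in\mathcal H$ for each $j$, and*
$$\sum_{j=1}^d[\partial_jg]^2\le-\int Lg\,d\nu-\theta[g]^2 .$$

*Proof.* Let $g_\tau$ be the translate of $g$ by $\tau$ in the $j$th coordinate. By (H2), translations preserve $[\cdot,\cdot]$. Hence $[g,g_\tau]=[g,g_{-\tau}]$ and
$$[g_\tau-g]^2=-\int(g_\tau+g_{-\tau}-2g)\,d\nu .$$
By Lemma 3.1(b) and dominated convergence, $[(g_\tau-g)/\tau]^2\to-\int\partial_j^2g\,d\nu$ as $\tau\to0$. The difference quotients converge to $\partial_jg$ in $L^2_\rho$ and are bounded in $\mathcal H$. Weak compactness gives $\partial_jg\in\mathcal H$ and $[\partial_jg]^2\le-\int\partial_j^2g\,d\nu$.

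Next, the Cauchy–Schwarz inequality and (H2) give, for $c<1$,
$$\int\big(g(x)-g(cx)\big)\,d\nu=[g]^2-[g,g(c\,\cdot)]\ge(1-c^\theta)[g]^2 .$$
Dividing by $1-c$ and letting $c\uparrow1$ yields $\int x\cdot\nabla g\,d\nu\ge\theta[g]^2$. The claim follows from $\Delta g=Lg+x\cdot\nabla g$. □

**Theorem 3.3.** *Assume (2). Every stationary point $f=f^*+g$ of $J_{D,\lambda}$ with $\lambda>0$ satisfies*
$$\sum_{j=1}^dD^2J_{D,\lambda}(f)[\partial_jg,\partial_jg]\le-2\theta\lambda[g]^2+2\lambda\,\mathbb E[\psi\,Lg]+C\sup_t\big|(P_N-P)(Lk_t)\big|, \tag{8}$$
*where $L$ acts on the variable $x$.*

*Proof.* By stationarity and (2),
$$2\lambda[g,u]=DV_D(f)[u]-2\lambda\,\mathbb E[\psi u],\qquad u\in\mathcal H .$$
The right side equals $2\lambda\int u\,d\nu$, where $\nu$ is the sum of $-\psi\rho$ and a signed measure on the points $x_i$. Lemma 3.2 applies, so the left side of (8) is at most
$$-\sum_jD^2V_D(f)[\partial_jg,\partial_jg]-DV_D(f)[Lg]+2\lambda\,\mathbb E[\psi Lg]-2\theta\lambda[g]^2 .$$
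The chain rule gives $Lk_t=k_t'\,Lg+k_t''\,|\nabla g|^2$. The last term of (6) is nonnegative because $\beta$ is convex. Therefore
$$\sum_jD^2V_D(f)[\partial_jg,\partial_jg]+DV_D(f)[Lg]\ge\int\beta'(p_{P_N})\,P_N(Lk_t)\,dt .$$
Finally, $P(Lk_t)=0$ by Gaussian integration by parts, conditionally on $\epsilon$. Now apply (7). □

## 4 Lemmas

Put $F(x)=\langle x\rangle^{2p}$, which has moments of all orders under $\rho$. Let $\mathcal A$ consist of the functions $1,u,u^2,Lu,|\nabla u|^2$ with $\|u\|_K\le1$. Define
$$S(R)=\sup\big\{|(P_N-P)(A\,k_t^{(j)})|:\ A\in\mathcal A,\ \|g\|_K\le R,\ t\in\mathbb R,\ 0\le j\le2\big\}.$$

**Lemma 4.1.** *For $R\ge1$ and $q\ge2$,*
$$\mathbb ES(R)\le CR^sN^{-1/2},\qquad\mathbb E|S(R)-\mathbb ES(R)|^q\le C_qN^{-q/2}.$$

The proof is in the appendix. Next let $p_0(t)=\mathbb E\kappa(t-\epsilon)$ and
$$c_0=-\int\beta'(p_0)p_0''\,dt=\int\beta''(p_0)(p_0')^2\,dt .$$
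The second expression shows that $c_0>0$ for every noise law.

**Lemma 4.2.** *(a) For $Q\in\{P,P_N\}$ and every $f$,*
$$|D^2V_Q[\varphi,\varphi]|\le CQ\varphi^2,\qquad|D^3V_Q[\varphi,\varphi,u]|\le C\big(Q(|u|\varphi^2)+(Qu^2)^{1/2}Q\varphi^2\big).$$

*(b) If $P_NF\le2PF$ and $\|g\|_K\le R$, then $V_D-V$ and its first two derivatives at $f^*+g$ have norm at most $CS(R)$.*

*(c) We have $DV(f^*)=0$ and $-D^2V(f^*)[\varphi,\varphi]=c_0\|\varphi\|_\rho^2$. There is $a_0>0$ such that, for $a=\|g\|_K\le a_0$ and every $q\ge1$,*
$$-D^2V(f^*+g)[\varphi,\varphi]\ge\tfrac12c_0\|\varphi\|_\rho^2-C_qa^q\|\varphi\|_K^2 .$$

*Proof.* For $j\le3$, the function $t\mapsto Q(Ak_t^{(j)})$ has $L^1$ and $L^\infty$ norms at most $CQ|A|$. The first three derivatives of $\beta$ are bounded on $[0,\|\kappa\|_\infty]$. This gives the first bound in (a). Differentiating (6) gives terms bounded by constant multiples of
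$$Q(|u|\varphi^2),\qquad Q|u|\,Q\varphi^2,\qquad Q|\varphi|\,Q|u\varphi|,\qquad Q|u|\,(Q|\varphi|)^2 .$$
The Cauchy–Schwarz inequality completes (a).

For (b), take $\|\varphi\|_K\le1$ and replace $P_N$ by $P$ in (5) and (6), one factor at a time. The difference in the factor being changed is at most $CS(R)$, uniformly in $t$. The product of the other factors has bounded integral, by (7), the observation above, and $|A|\le CF$ for $A\in\mathcal A$. For $V_D-V$ itself, use $|\beta(z)-\beta(z')|\le C(z+z')|z-z'|$.

The identities in (c) follow from independence and $\mathbb E\varphi=0$. By (a), the second derivative changes by at most $C(\mathbb E|g|\varphi^2+a\|\varphi\|_\rho^2)$ between $f^*$ and $f^*+g$. We have $|g|\le CaF$ and $\varphi^2\le CF\|\varphi\|_K^2$. Splitting according to whether $F\le a^{-1/2}$ gives
$$\mathbb E|g|\varphi^2\le C\sqrt a\,\|\varphi\|_\rho^2+C_qa^q\|\varphi\|_K^2,$$
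and (c) follows. □

The next lemma replaces invexity, and holds for every window.

**Lemma 4.3.** *For all $R,b>0$ there is $\delta>0$ with the following property. If $\|g\|_K\le R$, $\|DV(f^*+g)\|\le\delta$ and $D^2V(f^*+g)\le\delta I$, then $\|g\|_\rho\le b$.*

*Proof.* Suppose not. By Lemma 3.1(c), a sequence of counterexamples with $\delta\to0$ has a subsequence converging in the weighted supremum norm. Its limit $g$ is continuous and nonconstant. Lemma 4.2(a) and the density in (H1) give $DV(f^*+g)=0$ and $D^2V(f^*+g)\le0$ on all of $L^2_\rho$.

Write $p_g(t)=\mathbb Ep_0(t+g(X))$ and
$$U(z)=\int\beta'(p_g(t))\,p_0(t+z)\,dt . \tag{9}$$
By (5), $\mathbb E[U'(g)\varphi]=0$ for all $\varphi$, so $U'$ vanishes on the range of $g$. This range is a nondegenerate interval. Hence $U''$ vanishes on it as well, and (6) reduces to
$$D^2V(f^*+g)[\varphi,\varphi]=\int\beta''(p_g(t))\,\big(\mathbb E[\varphi(X)\,p_0'(t+g(X))]\big)^2dt .$$
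Choose $t_0$ with $p_0'(t_0+g(0))\ne0$. Then $p_0(t_0+g(0))>0$, and so $p_g(t_0)>0$. If $\varphi$ is the indicator of a small ball around $0$, the integrand is positive near $t_0$. This is a contradiction. □

For $\lambda\le c_0/2$ define the equivalent Hilbert norm
$$\|u\|_\lambda^2=c_0\|u\|_\rho^2+2\lambda[u]^2\ge2\lambda\|u\|_K^2 . \tag{10}$$
Let $\Phi(x)$ represent evaluation at $x$ in this norm. Then $\mathbb E\Phi(X)=0$ and $\|\Phi(x)\|_\lambda\le C\lambda^{-1/2}F(x)$. By (5) and (2), the gradient of $J_{D,\lambda}$ at $f^*$ in this norm is
$$\Gamma_D=\Gamma_0-\frac1N\sum_{i=1}^Nw_i\Phi(x_i). \tag{11}$$
Here $\Gamma_0$ is deterministic with $\|\Gamma_0\|_\lambda\le C\lambda$. The weights $w_i=\int\beta'(p_{P_N})\kappa'(t-\epsilon_i)\,dt$, evaluated at $g=0$, are bounded by $C$ and depend only on the noise variables.

**Lemma 4.4.** *We have $\mathbb E\|\Phi(X)\|_\lambda^2\le C\lambda^{-s}$ and $\mathbb E\|\Gamma_D\|_\lambda^2\le C(\lambda^2+\lambda^{-s}/N)$.*

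*Proof.* Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the form $\|\cdot\|_\rho^2$ on $\mathcal H$. In $L^2_\rho$, the unit ball of $\mathcal H$ contains an $n$-dimensional ball of radius $\sqrt{\mu_n}$. Covering the latter at half its radius takes at least $2^n$ balls, so (1) gives $\mu_n\le Cn^{-1/s}$. Hence
$$\mathbb E\|\Phi(X)\|_\lambda^2\le C\sum_n\frac{\mu_n}{\mu_n+\lambda}\le C\lambda^{-s}.$$
Given the noise variables, the summands in (11) are independent and centered. This proves the second bound. □

## 5 Proof

Write $J=J_{D,\lambda}$ and $\mathcal L=\{J\le-v\}$. We assume (4), and decrease $\lambda_0\le1$ finitely many times as needed.

### 5.1 Bounding the second order stationary points

**Step 1: the polynomial part.** We claim that, with probability at least $1-CN^{-2}$, every $f\in\mathcal L$ satisfies
$$\|g\|_K\le C(1+[g]). \tag{12}$$

For $f\in\mathcal L$ we have $v\le V_D(f)\le C\sup_tp_{P_N}(t)$. The window is bounded and vanishes at infinity. Hence there are constants $v',M'>0$ and a point $t$ such that a fraction at least $3v'$ of the indices satisfy $|t-\epsilon_i+g(x_i)|\le M'$.

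Choose $M''$ with $P(|X|+|\epsilon|>M'')\le v'/2$. By Hoeffding's inequality and the Vapnik–Chervonenkis inequality, the following hold except with probability $Ce^{-cN}$:

- at most a fraction $v'$ of the indices have $|x_i|+|\epsilon_i|>M''$;
- $|(P_N-P)\{|q|\le b\}|\le v'$ for all $q\in\mathcal P$ and $b\ge0$.

Take the polynomial $q$ that Lemma 3.1(a) associates with $g$. Then
$$\rho\{|q+t|\le C(1+[g])\}\ge v' .$$
The unit sphere of $\mathcal P\subset L^2_\rho$, constants included, is compact, and nonzero polynomials vanish only on null sets. Thus $\rho\{|q_1|\le b\}\to0$ as $b\to0$, uniformly for $q_1$ on this sphere. It follows that $\|q\|_\rho\le C(1+[g])$, which proves (12).

By (2) and Lemma 3.1(a), $[f^*]^2\le CM[f^*]$, so $[f^*]\le C$. On $\mathcal L$ we also have $\lambda[f]^2\le V_D(f)\le C$. Therefore (12) gives
$$\|g\|_K\le R_\lambda:=C\lambda^{-1/2},\qquad f\in\mathcal L. \tag{13}$$

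**Step 2: the empirical process.** Condition (4) implies $N\lambda^{2+s/2}\ge N^{s/(4+2s)}$. Apply Lemma 4.1 with a large $q$. For each fixed $R\ge1$, with probability at least $1-CN^{-2}$,
$$S(R)\le CR^sN^{-1/2}+\lambda^{1+s/4}. \tag{14}$$
In particular, $S(R_\lambda)\le(CC_1^{-1/2}+\lambda_0^{s/4})\lambda$. Also $P_NF\le2PF$ with probability at least $1-CN^{-2}$, by a fourth moment bound.

**Step 3: a bound independent of $\lambda$.** Let $f\in\mathcal L$ be second order stationary and put $a=\|g\|_K$. The left side of (8) is nonnegative. Hence, whenever $a\le R$,
$$[g]^2\le C\|Lg\|_\rho+C(a+a^2)\,S(R)/\lambda . \tag{15}$$
Take $R=R_\lambda$, and use (12) together with $\|Lg\|_\rho\le Ca$. This gives
$$a^2\le C(1+a)+C\big(C_1^{-1/2}+\lambda_0^{s/4}\big)a^2 .$$
Fix $C_1$ large and $\lambda_0$ small so that the last coefficient is at most $1/2$. Then $a\le R_0$ for a constant $R_0\ge1$.

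Let $\Omega$ be the intersection of the events above with the event (14) for $R=R_0$. On $\Omega$,
$$S(R_0)\le C\lambda^{1+s/4}. \tag{16}$$

### 5.2 Uniqueness and error bound on a single data set

*Proof of Theorem 2.2.* We work on $\Omega$. Let $f\in\mathcal L$ be second order stationary, and put $a=\|g\|_K\le R_0$ and $b=\|g\|_\rho$. We have $a^2\le[g]^2+b^2$ and $b\le C$. Hence (15), (16) and Lemma 3.1(d) give
$$a^2\le C\big(b^{1/3}+\lambda^{s/4}\big). \tag{17}$$

Second order stationarity gives $\|DV_D(f)\|\le C\lambda$ and $D^2V_D(f)\le2\lambda I$. By Lemma 4.2(b) and (16),
$$\|DV(f)\|\le C\lambda,\qquad D^2V(f)\le C\lambda I .$$
Lemma 4.3 and (17) now show that $a$ is smaller than any prescribed constant once $\lambda_0$ is small enough.

Integrate Lemma 4.2(c), with $q=22$, along the segment from $f^*$ to $f$. We obtain
$$\tfrac12c_0b^2-Ca^{24}\le-DV(f)[g]\le C\lambda .$$
Substituting in (17) yields $a^2\le C\lambda^{s/6}+Ca^4$. Since $a$ is small, the last term can be absorbed, and
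$$\|g\|_K\le C_2\lambda^{s/12}. \tag{18}$$

Let $\mathcal B$ be the ball around $f^*$ defined by (18). On $\mathcal B$, apply Lemma 4.2(b), Lemma 4.2(c) with $q=24/s$, and then (16) and (10). For small $\lambda_0$ we get
$$D^2J[\varphi,\varphi]\ge\tfrac12c_0\|\varphi\|_\rho^2+2\lambda[\varphi]^2-C\lambda^{1+s/4}\|\varphi\|_K^2\ge\tfrac14\|\varphi\|_\lambda^2 . \tag{19}$$
So $J$ has at most one stationary point in $\mathcal B$. This proves uniqueness.

For existence, note that $J(f^*)\le-V(f^*)+C\lambda<-v$. The set $\mathcal L$ is bounded by (13), and $J$ is weakly lower semicontinuous. Hence $J$ has a global minimizer. It lies in $\mathcal L$ and is second order stationary.

Finally, integrating (19) from $f^*$ to $f_{D,\lambda}$ gives $\|f_{D,\lambda}-f^*\|_\lambda\le4\|\Gamma_D\|_\lambda$. The error bound follows from Lemma 4.4, because $\lambda^{-s}/N\le\lambda^2$. □

### 5.3 Convergence of gradient descent

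*Proof of Corollary 2.3.* The finite dimensional space $\mathcal S=\mathcal P+\mathrm{span}\{K_{x_i}\}$ is invariant under (3). Functions in $\mathcal S^\perp$ vanish at every $x_i$ and are annihilated by $\Pi$. The Hessian of $J$ is therefore block diagonal, and equals $2\lambda I$ on $\mathcal S^\perp$. Consequently, a second order stationary point of $J|_{\mathcal S}$ is also one of $J$.

We use two known facts about gradient descent on a Euclidean space, with a constant step smaller than the inverse Lipschitz constant of the gradient. First, if the objective is real analytic, bounded iterates converge to a stationary point [1]. Second, the initial points whose iterates converge to a strict saddle form a Lebesgue null set [14].

Our iterates decrease $J$, so they stay in the bounded set $\mathcal L$. For almost every $f_1$ their limit is thus a second order stationary point in $\mathcal L$. By Theorem 2.2 it is $f_{D,\lambda}$. □

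### 5.4 Error bound for the distributed approach

*Proof of Theorem 2.4.* Once the machines are localized, we linearize each local solution, as is customary for divide and conquer methods [8, 10].

Now $\lambda=N^{-1/(2+s)}$. Put $\zeta=\sqrt{k\lambda}$. Then
$$m\ge N^{3/4},\qquad m\lambda\ge1,\qquad\zeta\le\lambda^{1/4},\qquad\lambda^{-s}/m=\lambda\zeta^2 .$$
Theorem 2.2 with parameter $\lambda'$ applies on all machines, except with probability $Ckm^{-2}\le C/N$. By (18) there is $c_1>0$ such that, for large $N$, all first stage outputs lie within distance $r=N^{-c_1}$ of $f^*$ in $\mathcal H$, and $\zeta\le r^2$.

Fix $\omega>0$ with $\omega<c_1/2$ and $3\omega<\frac1{4+2s}-\gamma$. Constants may now also depend on $\gamma$. Write $J_l=J_{D_l,\lambda}$, and let $P_l$ be the empirical measure on machine $l$. We claim that, except with probability $C/N$, we have $\max_iF(x_i)\le N^\omega$ and, for all $l$ and $\varphi$,
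$$\|\Gamma_{D_l}\|_\lambda\le N^\omega\sqrt\lambda\,\zeta,\qquad\|D^2J_l(f^*)-I\|_\lambda\le N^\omega\zeta,\qquad P_l\varphi^2\le C\|\varphi\|_\lambda^2 . \tag{20}$$
Here the Hessian is viewed as an operator for the norm (10).

To prove (20), condition on the noise variables. Use Rosenthal's inequality for independent centered Hilbert space valued variables [19]:
$$\mathbb E\Big\|\sum_i\xi_i\Big\|^q\le C_q\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{q/2}+C_q\sum_i\mathbb E\|\xi_i\|^q .$$
By Lemma 4.4 and $m\lambda\ge1$, an average of the $\Phi(x_i)$ over one machine, with bounded weights, has $L^q$ norm at most $C_qm^{1/q}\sqrt\lambda\,\zeta$. The same holds for the average of $\Phi(x_i)\otimes\kappa'(\cdot-\epsilon_i)$ in $\mathcal H\otimes L^2(\mathbb R)$.

Truncating $F$ gives $\mathbb E\|\Phi\|_\lambda^4\le CN^{\omega}\lambda^{-1-s}$. So a centered average of the operators $\Phi(x_i)\otimes\Phi(x_i)$, with bounded weights, has Hilbert–Schmidt norm at most $C_qm^{1/q}N^{\omega/2}\zeta$ in $L^q$.

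By (6),
$$-D^2V_{D_l}(f^*)[\varphi,\varphi]=\frac1m\sum_iw_i'\varphi(x_i)^2-\int\beta''(p_{P_l})\Big(\frac1m\sum_i\varphi(x_i)\kappa'(t-\epsilon_i)\Big)^2dt .$$
The weights $w_i'=-\int\beta'(p_{P_l})\kappa''(t-\epsilon_i)\,dt$ are bounded and depend only on the noise. Their mean differs from $c_0$ by at most $CS(1)$, computed on $D_l$. By Lemma 4.1 this has $L^q$ norm at most $C_qm^{-1/2}\le C_q\zeta$. These moment bounds, (11), and Markov's inequality with $q$ large prove (20). Let $\Omega'$ be the resulting event, intersected with the first stage events.

On $\Omega'$, Lemma 4.2(a) and (20) give
$$\|D^2J_l(f^*+g)-I\|_\lambda\le CN^\omega(\zeta+\|g\|_K). \tag{21}$$
For large $N$ this is at most $1/2$ on the ball $\|g\|_K\le3r$. The minimizer $f^*+g_l$ of $J_l$ over this ball therefore satisfies
$$\|g_l\|_\lambda\le4\|\Gamma_{D_l}\|_\lambda\le4N^\omega\sqrt\lambda\,\zeta,\qquad\|g_l\|_K\le CN^\omega\zeta\le r .$$
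It is an interior point, hence stationary.

By (10) and (21), the Jacobian of the map (3) has spectrum in $[0,1-\eta\lambda]$ on the ball of radius $2r$ around $f^*+g_l$. This ball contains the first stage output, so the iterates converge to $f_l=f^*+g_l$.

Stationarity and (21) now give
$$\|g_l+\Gamma_{D_l}\|_\lambda\le CN^{3\omega}\sqrt\lambda\,\zeta^2=CN^{3\omega}k\lambda^{3/2}\le C\lambda .$$
The average of the $\Gamma_{D_l}$ has the form (11), with $N$ summands that are independent and centered given the noise. Its second moment is at most $C(\lambda^2+\lambda^{-s}/N)\le C\lambda^2$. The theorem follows. □

## 6 An example

The next proposition shows what invexity does and does not provide.

**Proposition 6.1.** *Let $\kappa$ be Gaussian and $\beta(z)=z^2$.*

*(a) For every noise law and every bandwidth, $f^*$ is the only stationary point of $V$ in $\mathcal H$. Thus $-V$ is invex.*

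*(b) Let $d=1$, let $\mathcal H$ be a spline space, and let $\epsilon=\pm1$ with equal probabilities. There is $f^*\in C_c^\infty$ such that, for every sufficiently small bandwidth and every $\lambda\ge0$, the population version of (3) started at $f_1=0$ satisfies $\|f_t-f^*\|_\rho\ge1/2$ for all $t$.*

*Proof.* (a) The function $U$ in (9) is real analytic and positive, and it vanishes at infinity. So $U'$ cannot vanish on an interval, and a stationary $g$ must be constant.

(b) We have $V(f)=G(0)\,\mathbb EW(g(X)-g(X'))$, where $X'$ is an independent copy of $X$ and
$$W(z)=\frac{2G(z)+G(z-2)+G(z+2)}{4G(0)} .$$
For a small bandwidth, $W(z)\le\frac14(1+\cos\pi z)+0.01$ for all $z$. Hence
$$V(f)/G(0)\le\tfrac14\big(1+|\mathbb Ee^{i\pi g(X)}|^2\big)+0.01 .$$
Choose an odd $f^*\in C_c^\infty$ that equals $\operatorname{sign}x$ outside a symmetric set of probability $0.01$. Then $V(0)/G(0)\ge0.99^2\cdot\frac38>0.3675$.

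The isometry $f(x)\mapsto-f(-x)$ preserves the objective, so all iterates are odd. The objective does not increase along the polygonal path through the iterates, so $V\ge V(0)$ on this path. There $\mathbb Ee^{i\pi g}=\mathbb E\cos\pi g$ is real and has modulus at least $0.65$. It starts at or below $-0.98$, so by continuity it stays at or below $-0.65$. Consequently
$$\tfrac{\pi^2}2\,\mathbb Eg^2\ge\mathbb E(1-\cos\pi g)\ge1.65,$$
which gives $\|g\|_\rho\ge1/2$. □

The trap in (b) relies on exact symmetry. It shows that no argument based only on invexity and descent can prove convergence. With the penalty and a random initialization, Corollary 2.3 gives convergence for the same noise and the same target.

## 7 Conclusions and Discussions

For Gaussian inputs and spline type kernels, MEE does not need a large bandwidth to have a benign landscape. Concavity of entropy bounds the norm of every second order stationary point. Continuity of the error function then forces such a point into the region where the risk is convex. Neither step requires invexity or a Gaussian window. Several questions remain.

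First, some assumption on the inputs is necessary. If $X$ takes only two values $x,x'$, the quadratic information potential is an increasing affine function of $W(g(x)-g(x'))$, and each side peak of $W$ gives a spurious local minimizer. We do not know the exact class of input laws for which Theorem 2.2 holds with an unmodified spline kernel.

Second, the full Gaussian and Matérn norms contain an $L^2(dx)$ term and violate (H2), so they are not covered. Noise that depends on the input is not covered either.

Third, our constants are not explicit, because Lemma 4.3 uses compactness, and Corollary 2.3 does not bound the number of iterations. Quantitative versions would be needed to let the bandwidth tend to zero at a specified rate. We also do not know whether the lower limit for $\lambda$ in (4) is sharp.

## Appendix

*Proof of Lemma 3.1.* For $R\ge1$, apply the Poincaré and Sobolev inequalities on the ball $B_R$. They give $q_R\in\mathcal P$ with
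$$\|\nabla^j(u-q_R)\|_{L^\infty(B_R)}\le CR^{\alpha-j-d/2}[u],\qquad j\le2 .$$
Restricting to $B_1$ bounds the coefficients of $q_R$ by $C(\|u\|_{L^2(B_1)}+R^\alpha[u])$. Hence
$$|\nabla^ju(x)|\le C\big(\|u\|_{L^2(B_1)}+[u]\big)\langle x\rangle^{2\alpha},\qquad j\le2 .$$
Applied to $u-q_1$, this proves (a). Thus $\|u-\Pi u\|_\rho\le C[u]$. So $\|u\|_{L^2(B_1)}\le C\|u\|_\rho\le C\|u\|_K$, and (b) follows.

On the unit cube at $z\in\mathbb Z^d$, the $H^\alpha$ norm of $u$ is therefore at most $C\langle z\rangle^{2\alpha}\|u\|_K$. The unit ball of $H^\alpha$ on a cube has $\delta$-entropy at most $C\delta^{-d/(\alpha-j)}$ in $C^j$ when $\alpha-j>d/2$ [2]. Cover the restrictions to the cube at $z$ with accuracy $c\delta\langle z\rangle^{4\alpha}$. The total entropy is at most
$$C\sum_{z\in\mathbb Z^d}\big(\delta\langle z\rangle^{2\alpha}\big)^{-d/(\alpha-j)}\le C\delta^{-d/(\alpha-j)} .$$
This proves (c).

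For (d), let $u=\sum_{n\ge1}u_n$ be the Hermite expansion, so that $Lu_n=-nu_n$. Since
$$\mathbb E|\nabla^\alpha u|^2=\sum_nn(n-1)\cdots(n-\alpha+1)\|u_n\|_\rho^2$$
and $\alpha\ge3$, we have $\sum_nn^3\|u_n\|_\rho^2\le C\|u\|_K^2$. Hölder's inequality gives $\sum_nn^2\|u_n\|_\rho^2\le C\|u\|_\rho^{2/3}\|u\|_K^{4/3}$. □

*Proof of Lemma 4.1.* By Fourier inversion,
$$S(R)\le C\int\langle\xi\rangle^2|\hat\kappa(\xi)|\sup_{A,g}\big|(P_N-P)\big(Ae^{i\xi(g-\epsilon)}\big)\big|\,d\xi .$$
Fix $\xi$. Approximate the function $u$ defining $A$ to accuracy $\delta$, using Lemma 3.1(c) with $j=2$. Approximate $g$ to accuracy $\delta/\langle\xi\rangle$, using (1). This changes $Ae^{i\xi(g-\epsilon)}$ by at most $C\delta F$ pointwise. The real and imaginary parts thus have envelope $CF$, and their $L^2(P)$ bracketing entropy at scale $C\delta$ is at most
$$H(\delta)=C\delta^{-d/(\alpha-2)}+C\big(\langle\xi\rangle R/\delta\big)^{2s}.$$
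The bracketing maximal inequality [23, Theorem 2.14.2] bounds the expected supremum by
$$CN^{-1/2}\int_0^1\sqrt{1+H(\delta)}\,d\delta\le C(\langle\xi\rangle R)^sN^{-1/2}.$$
The integral converges because $\alpha-2>d/2$ and $s<1$. Integrating over $\xi$ proves the first claim.

Replacing the $i$th observation by one with input $x_i'$ changes $S(R)$ by at most $C(F(x_i)+F(x_i'))/N$. The Doob martingale differences of $S(R)$ therefore have $L^q$ norms at most $C_q/N$. Burkholder's inequality proves the second claim. □

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, 16(2):531–547, 2005.

[2] M. Sh. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Matematicheskii Sbornik*, 73:331–355, 1967.

[3] R. G. Casten and C. J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. *Journal of Differential Equations*, 27:266–273, 1978.

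[4] G. H. Derrick. Comments on nonlinear wave equations as models for elementary particles. *Journal of Mathematical Physics*, 5:1252–1254, 1964.

[5] J. Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In *Constructive Theory of Functions of Several Variables*, pages 85–100. Springer, 1977.

[6] D. Erdogmus and J. C. Principe. Generalized information potential criterion for adaptive system training. *IEEE Transactions on Neural Networks*, 13(5):1035–1044, 2002.

[7] J. Fan, T. Hu, Q. Wu, and D.-X. Zhou. Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis*, 41:164–189, 2016.

[8] X. Guo, T. Hu, and Q. Wu. Distributed minimum error entropy algorithms. *Journal of Machine Learning Research*, 21(126):1–31, 2020.

[9] T. Hu, Q. Wu, and D.-X. Zhou. Convergence of gradient descent for minimum error entropy principle in linear regression. *IEEE Transactions on Signal Processing*, 64(24):6571–6579, 2016.

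[10] T. Hu, Q. Wu, and D.-X. Zhou. Distributed kernel gradient descent algorithm for minimum error entropy principle. *Applied and Computational Harmonic Analysis*, 49(1):229–256, 2020.

[11] T. Hu, Q. Wu, and D.-X. Zhou. Kernel gradient descent algorithm for information theoretic learning. *Journal of Approximation Theory*, 263:105518, 2021.

[12] W. Kengne and M. Wade. Deep regression learning from dependent observations with minimum error entropy principle. arXiv:2603.11138, 2026.

[13] H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. *Annals of Mathematics*, 98:427–450, 1973.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

[15] P.-L. Loh. Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics*, 45(2):866–896, 2017.

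[16] H. Matano. Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publications of the Research Institute for Mathematical Sciences*, 15:401–454, 1979.

[17] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46(6A):2747–2774, 2018.

[18] J.-Y. Meng, Z.-C. Guo, and Y. Mao. Generalization analysis of distributed kernel-based robust gradient descent algorithms. arXiv:2609.11712, 2026.

[19] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[20] S. I. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Mathematics Doklady*, 6:1408–1411, 1965.

[21] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10(4):1040–1053, 1982.

[22] M. Syed, P. Pardalos, and J. Principe. Invexity of the minimum error entropy criterion. *IEEE Signal Processing Letters*, 20(12):1159–1162, 2013.

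[23] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
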